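# How Much Can Extrapolation Accelerate Gradient Descent for Non-Convex Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yuan, Yang, Jin and Yang (2019) analyzed gradient descent with extrapolation (GDE) for smooth non-convex minimization, and read a negative term in their bound as evidence of acceleration. We ask how large the worst-case gain from extrapolation can be. For GDE we compute the exact asymptotic constant at every step size, and it is never better than that of gradient descent. Extrapolating the iterates does help. Nesterov's scheme with step size $1/L$ and constant weight $0.1494\ldots$ reaches squared gradient norm $(C_*+o(1))L\Delta/T$ in $T$ steps, where
$$C_*=\min_{c>-1}\Big\{1+c^2+\frac1{(1+c)(3+c)}\Big\}=1.2984\ldots$$
The best constant step size for gradient descent gives $3\sqrt3/4=1.2990\ldots$. We prove that no time-invariant linear combination of past gradients with summable coefficients does better than $C_*$. For every $T$ we also find an exactly optimal method in a time-varying class that contains all nonnegative schedules of step size, gradient extrapolation and momentum.

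## 1 Introduction

Consider the **non-convex** problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $\nabla f$ is $L$-Lipschitz and the initial gap $\Delta=f(x_0)-\inf f$ is finite. Within $T$ steps, gradient descent (GD) finds a point with $\|\nabla f\|^2=O(L\Delta/T)$, and this order cannot be improved (Carmon et al., 2020). Any worst-case acceleration on (1) therefore concerns the constant in front of $L\Delta/T$.

Xu et al. (2019) studied GDE, which uses the previous gradient to look ahead before evaluating a new one. For step sizes $\eta\le1/(12L)$ they obtained the bound $8\Delta/(\eta T)$ minus a term measuring the movement of the iterates, and they suggested that this term gives a speed-up. An upper bound alone cannot settle the comparison with GD. This leads to our question: *does extrapolation improve the worst case, and what is the most that any rule of extrapolation can gain?* Our contributions are as follows.

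- We determine the asymptotic worst-case constant of GDE (Theorem 1). It equals that of GD with the same step size for $\eta L\le1/2$, and is strictly worse for $1/2<\eta L<2/3$. For larger steps GDE need not converge.
- We give an extrapolation scheme whose guarantee is strictly better than that of the best constant-step GD for every $T\ge2$. Its asymptotic constant is $C_*$ (Theorem 2).
- We prove matching lower bounds. For each $T$, the scheme is exactly optimal among fixed-step methods that never increase the single function $-Lx^2/2$ (Theorem 3). Asymptotically, it is also optimal among time-invariant methods with coefficients of either sign and unbounded memory (Theorem 4).

Within these classes, the largest asymptotic gain over well-tuned GD is positive and is about $0.05\%$.

## 2 Related Work

GDE is the single-call version (Popov, 1980) of the extragradient method (Korpelevich, 1976). Mahdavinia et al. (2022) gave bounds of tight order for such methods on non-convex minimax problems. Extrapolation of the iterates goes back to Nesterov (1983), and Ghadimi and Lan (2016) showed that a variant retains the order $1/T$ on (1).

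Exact constants are the subject of performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). For convex problems an exactly optimal method is known (Kim and Fessler, 2016; Drori, 2017). The best order attainable there by predetermined step sizes alone was recently identified (Ye and Liu, 2026; Jeong and Hong, 2026).

For (1), Abbaszadehpeivasti et al. (2022) proved that GD with step size $h/L$, $0<h<\sqrt3$, satisfies
$$\min_{0\le t\le T}\|\nabla f(x_t)\|^2\le\frac{L\Delta}{\frac12+T\big(h-\frac14\max\{h^2,h^3\}\big)}.\tag{2}$$
They proved tightness for $h\le1$, and Rotaru et al. (2024) completed the exact analysis for all constant step sizes. The best choice is $h=2/\sqrt3$, with asymptotic constant $3\sqrt3/4$.

The closest work to ours is Das Gupta et al. (2024). They optimized fixed-step methods for this criterion numerically at small horizons, and found momentum-type methods slightly better than GD. To our knowledge, a formula for general $T$, the limiting constant and a matching analytic lower bound were not known. Our upper bound borrows the averaging of affine minorants from Nesterov's estimate sequences. Our lower bounds take direct sums of one-dimensional piecewise quadratics, with weights adapted to the method.

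## 3 Preliminaries

**Assumption 1.** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $0<\Delta=f(x_0)-\inf f<\infty$.

**Remark.** Replacing $f$ by $f/L$, we take $L=1$ in all lemmas and proofs. We write $f_t=f(x_t)$ and $g_t=\nabla f(x_t)$.

**Definition 1.** A *fixed-step method* has the form
$$x_{t+1}=x_t-\frac1L\sum_{j=0}^t h_{t,j}\,g_j,$$
with real coefficients chosen in advance. Its worst case is
$$W_T=\sup\ \frac{\min_{0\le t\le T}\|g_t\|^2}{L\Delta},$$
where the supremum is over all $d,f,x_0$ satisfying Assumption 1. The method is

- *stationary* if $h_{t,j}=h_{t-j}$ for a sequence with $\sum_j|h_j|<\infty$;
- *outward* if $|x_t|$ is nondecreasing when it is run on $-Lx^2/2$ from $x_0=1$.

**Remark.** Every method of the form
$$x_{t+1}=x_t-\eta_tg_t-\zeta_t(g_t-g_{t-1})+\beta_t(x_t-x_{t-1}),\qquad x_{-1}=x_0,\quad\eta_t,\zeta_t,\beta_t\ge0,\tag{3}$$
is outward. Indeed, on $-x^2/2$ we have $x_{t+1}-x_t=\eta_tx_t+(\zeta_t+\beta_t)(x_t-x_{t-1})\ge0$ by induction. The family (3) contains GD with arbitrarily long steps, GDE, the extragradient method with both queries counted, the heavy-ball method and Nesterov's method.

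Given triples $(x_i,g_i,f_i)$, define
$$y_i=x_i-g_i,\qquad w_i=x_i+g_i,\qquad\Phi_i=f_i-\tfrac12\|g_i\|^2+\tfrac14\|y_i\|^2,$$
and the affine functions $\ell_i(y)=\Phi_i+\frac12\langle w_i,y-y_i\rangle$. Expanding shows that
$$Q_{ij}:=\Phi_i-\ell_j(y_i)=f_i-f_j-\tfrac12\langle g_i+g_j,x_i-x_j\rangle+\tfrac14\|x_i-x_j\|^2-\tfrac14\|g_i-g_j\|^2.$$
The next lemma is the only outside result used in our proofs.

**Lemma 1** (Taylor et al., 2017; Drori and Shamir, 2020, Theorem 7). *Triples taken from a function $f$ with $1$-Lipschitz gradient satisfy $Q_{ij}\ge0$ and $f_i-\frac12\|g_i\|^2\ge\inf f$. Conversely, if finitely many triples satisfy $Q_{ij}\ge0$ for all $i,j$, then they come from such a function with $\inf f=\min_i\{f_i-\frac12\|g_i\|^2\}$.*

We also use the standard fact that a fixed-step method acts on each coordinate of a separable function independently.

**Lemma 2** (Direct sums). *Suppose a fixed-step method is run on finitely many one-dimensional instances, where instance $s$ has gap $\Delta_s$ and produces gradients $g_t^{(s)}$. For any weights $\alpha_s\ge0$, not all zero, there is an instance with*
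$$\Delta=\sum_s\alpha_s\Delta_s,\qquad\|g_t\|^2=\sum_s\alpha_s|g_t^{(s)}|^2\quad\text{for all }t.$$

*Proof.* Let instance $s$ have objective $\varphi_s$. Take $f(x)=\sum_{s:\alpha_s>0}\alpha_s\varphi_s(x^{(s)}/\sqrt{\alpha_s})$, and multiply the $s$-th starting point by $\sqrt{\alpha_s}$. ∎

## 4 Main Results

We first analyze GDE, then present the better extrapolation scheme, and finally prove the lower bounds.

### 4.1 The Exact Rate of GDE

> **Algorithm 1: GDE** (Xu et al., 2019)
>
> Set $z_0=x_0$. For $t=1,\dots,T$:
>
> $\qquad x_t=z_{t-1}-\eta g_{t-1},\qquad z_t=z_{t-1}-\eta g_t.$

Eliminating $z_t$ gives $x_{t+1}=x_t-\eta(2g_t-g_{t-1})$ for $t\ge0$, with the convention $g_{-1}=g_0$.

**Theorem 1.** *Let $h=\eta L\in(0,2/3)$. Then GDE satisfies $\lim_{T\to\infty}TW_T=1/\rho(h)$, where*
$$\rho(h)=\begin{cases}h-h^2/4,&h\le1/2,\\[4pt]\dfrac{h(4-9h^2)}{4-8h^2},&1/2<h<2/3.\end{cases}$$
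*If $h\ge2/3$, GDE does not converge on $Lx^2/2$ from $x_0\ne0$.*

**Remark.** For $h\le1/2$ this is exactly the constant of GD in (2). In particular, there is no asymptotic worst-case gain in the range $h\le1/12$ of Xu et al. (2019). The best step size for GDE has $h^2=(19-\sqrt{73})/36$ and gives the constant $2.244\ldots$, compared with $1.299\ldots$ for GD.

*Proof.* Write $d_t=x_t-x_{t+1}=h(2g_t-g_{t-1})$.

*Upper bound.* Let $n_t=\|g_t\|^2$, $E_t=\|g_t-g_{t-1}\|^2$ and $m=\max\{1,h/(1-2h^2)\}$. Then $\rho(h)=h-mh^2/4$, $m\ge2h$ and $mh<4$. From $Q_{t,t+1}\ge0$, $E_{t+1}\le\|d_t\|^2$ and $m\ge1$ we get
$$f_t-f_{t+1}\ge\tfrac12\langle g_t+g_{t+1},d_t\rangle+\tfrac m4\big(E_{t+1}-\|d_t\|^2\big).$$
We have $\|d_t\|^2=h^2(2n_t-n_{t-1}+2E_t)$ and $2\langle g_{t+1},g_{t-1}\rangle\le n_{t+1}+n_{t-1}$. Therefore
$$f_t-f_{t+1}\ge\tfrac h4n_{t+1}+\Big(\tfrac{5h}4-\tfrac{mh^2}2\Big)n_t-\Big(\tfrac h2-\tfrac{mh^2}4\Big)n_{t-1}+\tfrac{m-2h}4E_{t+1}+\tfrac{h-2mh^2}4E_t.$$
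For $T\ge3$, sum over $0\le t<T$ and add $f_T-\inf f\ge n_T/2$. Here $n_{-1}=n_0$ and $E_0=0$. Each of $E_1,\dots,E_{T-1}$ receives the coefficient $(m(1-2h^2)-h)/4\ge0$. Hence
$$\Delta\ge\tfrac h4n_0+\rho(h)\sum_{t=1}^{T-2}n_t+\Big[\tfrac{h(3-mh)}2n_{T-1}+\tfrac{2+h}4n_T+\tfrac{m-2h}4E_T\Big].$$
If $mh\le3$, the bracket is nonnegative. Otherwise $h>1/2$ and $m>9/2$, so the bracket is at least $-\frac13n_{T-1}+\frac58n_T+\frac34E_T$. This is nonnegative too, because Cauchy–Schwarz gives $n_{T-1}\le\frac{44}{15}(\frac58n_T+\frac34E_T)$. Thus $W_T\le1/((T-2)\rho(h))$.

*Lower bound for $h\le1/2$.* We use the type of instance that Abbaszadehpeivasti et al. (2022) use for GD. Let $-f'(x)$ equal $1$ for $x\le0$, equal $1-\operatorname{dist}(x,h\mathbb Z)$ on $[0,Th]$, and equal $1-(x-Th)$ for $x\ge Th$. From $x_0=0$, GDE gives $x_t=th$ and $|g_t|=1$ for $t\le T$. The gap is $T(h-h^2/4)+1/2$.

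*Lower bound for $1/2<h<2/3$.* Let $r=9/10$ and $b=h/\sqrt{4-9h^2}$, and let $K>0$ be chosen below. Prescribe
$$g_t=\big(1+Kr^t,\ (-1)^tb\big),\qquad0\le t\le T.$$
Define $x_t$ by the GDE recursion, and define values by $f_0=0$ and $f_t-f_{t+1}=\frac12\langle g_t+g_{t+1},d_t\rangle$.

The first coordinates of $w_t-w_{t+1}$ and $y_t-y_{t+1}$ are both at least $h+Kr^t/3$. The second coordinate of $w_t-w_{t+1}$ has absolute value at most $(2+3h)b$. That of $y_t-y_{t+1}$ has absolute value $(2-3h)b$ for $t\ge1$ and $(2-h)b$ for $t=0$. Since $(4-9h^2)b^2=h^2$, a sufficiently large $K=K(h)$ gives
$$\langle w_{i+1}-w_i,\ y_{j+1}-y_j\rangle\ge0\qquad\text{for all }0\le i,j<T.\tag{4}$$

Put $\bar w_t=(w_t+w_{t+1})/2$. Our choice of values is equivalent to $\Phi_{t+1}-\Phi_t=\frac12\langle\bar w_t,y_{t+1}-y_t\rangle$. Consequently
$$2Q_{ij}=\begin{cases}\sum_{t=j}^{i-1}\langle\bar w_t-w_j,\ y_{t+1}-y_t\rangle,&i>j,\\[3pt]\sum_{t=i}^{j-1}\langle w_j-\bar w_t,\ y_{t+1}-y_t\rangle,&i<j.\end{cases}$$
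Every summand is nonnegative by (4). Since $f_t-f_{t+1}=h+O(r^t)$, Lemma 1 provides an instance with $\Delta=hT+O(1)$. On it, $\|g_t\|^2\ge1+b^2=h/\rho(h)$ for all $t\le T$.

*The case $h\ge2/3$.* On $x^2/2$ the recursion has characteristic polynomial $\chi(z)=z^2-(1-2h)z-h$. Its roots are distinct, and one is at most $-1$ because $\chi(-1)=2-3h\le0$. Both modes are present, since $x_1/x_0=1-h$ and $\chi(1-h)=-h^2\neq0$. ∎

### 4.2 An Optimal Extrapolation Scheme

We now extrapolate along the difference of two consecutive gradient-step points.

> **Algorithm 2: Gradient descent with iterate extrapolation**
>
> Input: $c_1,\dots,c_T\in[0,1/4]$. Set $c_0=0$ and $y_{-1}=x_0$. For $t=0,\dots,T-1$:
>
> $\qquad y_t=x_t-g_t/L,\qquad x_{t+1}=y_t+\beta_t(y_t-y_{t-1}),\qquad\beta_t=\dfrac{c_{t+1}(2+c_t)}{2(1+c_t)}.$

The guarantee is given by a scalar recursion. For $c\ge0$ and $S\in[2/3,1]$, put
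$$k(c)=\frac{(2+c)^2}{4(1+c)},\qquad N(S,c)=k(c)(1-Sc^2).$$
Direct computation gives $1\le k(c)\le1+c/4$ and $0\le k'(c)\le c/2$. It follows that
$$N(S,0)=1,\qquad\partial_cN\le0,\qquad\text{and}\quad\partial_cN\ge-2Sc\,k(c)\ \text{ wherever }N\ge0.\tag{5}$$
For $\mathbf c\in[0,1/4]^T$, define
$$S_0=1,\qquad S_t=N(S_{t-1},c_t),\qquad G_t=S_t\big(1-(2+c_t)^{-2}\big)=\frac{(3+c_t)(1-c_t^2S_{t-1})}4.\tag{6}$$
By induction, $S_t\in[15/16,1]$. Set
$$F_T(\mathbf c)=\frac12+\sum_{t=1}^TG_t,\qquad V_T=\max_{\mathbf c\in[0,1/4]^T}F_T(\mathbf c).$$

Finally, let $C(c)=1+c^2+\frac1{(1+c)(3+c)}$ for $c>-1$. We have $C''\ge2$ and $C'(0)<0<C'(1/4)$. So $C$ has a unique minimizer $c_*\in(0,1/4)$, which solves $c(1+c)^2(3+c)^2=2+c$. Numerically,
$$c_*\approx0.16058,\qquad C_*=C(c_*)\approx1.29841,\qquad\beta_*:=\frac{c_*(2+c_*)}{2(1+c_*)}\approx0.14947.$$

**Theorem 2.** *Under Assumption 1, the following hold.*

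*(a) Algorithm 2 satisfies $\min_{0\le t\le T}\|g_t\|^2\le L\Delta/F_T(\mathbf c)$. In particular, a maximizing $\mathbf c$ gives $W_T\le1/V_T$.*

*(b) For every $T\ge1$, $\ \big|V_T-\frac12-T/C_*\big|\le\frac1{256}$.*

*(c) With the constant weight $\beta_t\equiv\beta_*$, the method is stationary and $\limsup_TTW_T\le C_*$.*

**Remark.** Take $c_t\equiv2/\sqrt3-1$. Then $G_1=4/(3\sqrt3)$, and $G_t>4/(3\sqrt3)$ for $t\ge2$ because $S_{t-1}<1$. Hence (a) strictly improves on the best case of (2) for every $T\ge2$.

*Proof.* (a) Write $k_t=k(c_t)$. Starting from $\pi_T=0$, define for $t=T,\dots,1$
$$\tau_t=\frac{3+c_t}4-k_t\pi_t,\qquad\pi_{t-1}=c_t^2\tau_t,$$
and put $\tau_0=\frac12-\pi_0$. Since $k_t\le81/80$, backward induction gives $\tau_t\in[2/3,13/16]$ for $t\ge1$, and so $\tau_0>0$. By (6), $1=S_t/k_t+c_t^2S_{t-1}$. Multiplying by $\tau_t$ and summing gives
$$\sum_{t=0}^T\tau_t=\frac12+\sum_{t=1}^TS_t\Big(\frac{\tau_t}{k_t}+\pi_t\Big)=F_T(\mathbf c).$$
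It therefore suffices to prove
$$\sum_{t=0}^T\tau_t\|g_t\|^2\le\Delta.\tag{7}$$

Put
$$p_t=y_{t-1}-y_t,\qquad a_t=\frac{2+c_t}{2(1+c_t)}\,p_t.$$
The algorithm gives $a_0=g_0$ and $p_t=g_t+c_ta_{t-1}$ for $t\ge1$. Define the averaged affine functions
$$\bar\ell_0=\ell_0,\qquad\bar\ell_t=\frac{\ell_t+c_t\bar\ell_{t-1}}{1+c_t},$$
and let $\sigma_t=\Phi_t-\bar\ell_t(y_t)$. Then $\sigma_0=0$, and $\sigma_t\ge0$ by Lemma 1.

We claim that $\nabla\bar\ell_t=a_t+y_t/2$. Since $\nabla\ell_t=g_t+y_t/2$, this holds for $t=0$. Inductively,
$$\nabla\bar\ell_t-\frac{y_t}2=\frac{g_t+c_t(a_{t-1}+p_t/2)}{1+c_t}=a_t.$$

Let $e_t=f_t-\frac12\|g_t\|^2$ and $D_t=e_{t-1}-e_t$. The inequality $Q_{t-1,t}\ge0$ reads
$$D_t\ge\langle g_t,p_t\rangle-\tfrac14\|p_t\|^2.\tag{8}$$
Also $(1+c_t)\sigma_t=c_t(\Phi_t-\bar\ell_{t-1}(y_t))$. By the claim, this becomes
$$(1+c_t)\sigma_t=c_t\big(\sigma_{t-1}-D_t+\langle a_{t-1},p_t\rangle+\tfrac14\|p_t\|^2\big).\tag{9}$$

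Set $\lambda_t=2\tau_t-1\ge1/3$ and $b_t=\lambda_tc_t/(1+c_t)\in[0,1/8]$. Write $D_t=(1+b_t)D_t-b_tD_t$, and apply (8) to the first term and (9) to the second. Using $c_ta_{t-1}=p_t-g_t$, we obtain
$$D_t\ge2\tau_t\langle g_t,p_t\rangle-\Big(\frac14+\frac{\lambda_t(2+c_t)}{2(1+c_t)}\Big)\|p_t\|^2+\lambda_t\sigma_t-b_t\sigma_{t-1}.$$
Now substitute $2\langle g_t,p_t\rangle=\|g_t\|^2+\|p_t\|^2-c_t^2\|a_{t-1}\|^2$. The coefficient of $\|p_t\|^2$ becomes
$$\frac{(3+c_t)/4-\tau_t}{1+c_t}=\frac{k_t\pi_t}{1+c_t},$$
and $k_t\|p_t\|^2/(1+c_t)=\|a_t\|^2$. Hence
$$D_t\ge\tau_t\|g_t\|^2+\pi_t\|a_t\|^2-\pi_{t-1}\|a_{t-1}\|^2+\lambda_t\sigma_t-b_t\sigma_{t-1}.$$
Sum over $t=1,\dots,T$. The $\sigma$-terms have a nonnegative sum, because $\sigma_0=0$ and $\lambda_t\ge b_{t+1}$. Thus
$$e_0-e_T\ge\sum_{t=1}^T\tau_t\|g_t\|^2-\pi_0\|g_0\|^2.$$
Since $e_0=f_0-\frac12\|g_0\|^2$ and $e_T\ge\inf f$, this proves (7).

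(b) The identity $C(c)\big(1-(2+c)^{-2}\big)=1/k(c)+c^2$ and (6) give
$$C(c_t)\,G_t=1+c_t^2(S_t-S_{t-1}).\tag{10}$$
For $c_t\equiv c_*$ this sums to $C_*\sum_tG_t=T+c_*^2(S_T-1)\ge T-1/256$. As $C_*>1$, the lower estimate follows.

Now let $\mathbf c$ be arbitrary. Let $S_*\in[15/16,1]$ be the fixed point of $N(\cdot,c_*)$, and put $\delta_t=S_t-S_*$ and $\xi_t=c_t-c_*$. By (5) and $k\le81/80$,
$$|\delta_t|\le0.51\,|\xi_t|+|\delta_{t-1}|/15.\tag{11}$$
Let $X$ and $Y$ be the Euclidean norms of $(\xi_t)_{t=1}^T$ and $(\delta_t)_{t=1}^T$. Then (11) gives $Y\le0.55X+\delta_0/14$. Since $0\le\delta_0\le1/16$, the vector $(S_t-S_{t-1})_{t=1}^T$ has norm at most $2Y+\delta_0\le1.1X+1/14$. Therefore
$$\sum_tc_t^2(S_t-S_{t-1})=c_*^2(S_T-1)+\sum_t(c_t+c_*)\,\xi_t\,(S_t-S_{t-1})\le0.55X^2+X/28.$$
We also have $C(c_t)\ge C_*+\xi_t^2$ and $G_t\ge45/64>0.7$. Summing (10) yields
$$C_*\sum_tG_t\le T-0.15X^2+X/28\le T+1/256.$$

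(c) For constant weight $\beta_*$, unrolling the recursion gives a stationary method with $h_0=1+\beta_*$ and $h_j=\beta_*^{\,j+1}$ for $j\ge1$. It is Algorithm 2 with $c_{t+1}=2\beta_*(1+c_t)/(2+c_t)$. This map is increasing and its unique positive fixed point is $c_*$, so $c_t$ increases from $0$ to $c_*$. Then $S_t\to S_*$ by (11), and $G_t\to1/C_*$ by (10). Part (a) finishes the proof. ∎

### 4.3 Lower Bound for Time-Varying Methods

The hard instances are built from the double wells
$$\varphi_\theta(x)=\begin{cases}-x^2/2,&|x|\le\theta,\\(|x|-2\theta)^2/2-\theta^2,&|x|\ge\theta.\end{cases}$$
Each has a $1$-Lipschitz derivative and minimum value $-\theta^2$. A method that leaves the concave part slowly makes little progress per step. A method that leaves it quickly overshoots the bottom of the well. We use one well for each iteration, so that the method faces this choice at every step.

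**Theorem 3.** *Every outward fixed-step method satisfies $W_T\ge1/V_T$, already in dimension $T+1$. Consequently Algorithm 2 with a maximizing $\mathbf c$ has $W_T=1/V_T$ and is optimal among outward methods.*

**Remark.** The coefficients may depend on $T$, be arbitrarily large, and involve the whole history. By Theorem 2(b), every schedule in (3) has $W_T\ge(T/C_*+0.504)^{-1}$.

The proof needs a version of (6) with no upper limit on $c_t$.

**Lemma 3.** *Let $c_1,\dots,c_T\ge0$, $S_0=1$ and $S_t=\max\{2/3,\,N(S_{t-1},c_t)\}$. Then $S_t\le1$ for all $t$, and*
$$\frac12+\sum_{t=1}^TS_t\big(1-(2+c_t)^{-2}\big)\le V_T.$$

*Proof.* The bound $S_t\le1$ follows from (5). Write $\bar N=\max\{2/3,N(S,c)\}$. On $[2/3,1]$ define $U_0=0$ and
$$U_n(S)=\sup_{c\ge0}J_n(S,c),\qquad J_n(S,c)=\bar N\big(1-(2+c)^{-2}\big)+U_{n-1}(\bar N).$$
The quantity to be bounded is at most $\frac12+U_T(1)$. We show by induction that the supremum can be restricted to $c\le1/4$, and that $U_n$ is nonincreasing and $\frac1{16}$-Lipschitz. Assume the last two properties for $U_{n-1}$.

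If $N(S,c)\le2/3$, then
$$J_n(S,c)\le\tfrac23+\tfrac1{48}+U_{n-1}(1)<\tfrac34+U_{n-1}(1)=J_n(S,0).$$
By (5), the remaining values of $c$ form an interval, and it contains $[0,1/4]$. On this interval $J_n=\frac14(3+c)(1-Sc^2)+U_{n-1}(N)$ is Lipschitz in $c$. For almost every $c\ge1/4$ in it, (5) gives
$$\partial_cJ_n\le\frac{1-6Sc-3Sc^2}4+\frac{Sc\,k(c)}8\le\frac14-S\Big(\frac{11c}8+\frac{23c^2}{32}\Big)\le\frac14-\frac23\cdot\frac{199}{512}<0.$$
So the supremum is attained on $[0,1/4]$, where $\bar N=N$.

Fix $c\le1/4$. As a function of $N$, the slopes of $J_n$ lie between $0$ and $1-(2+c)^{-2}$. Moreover $\partial_SN=-k(c)c^2$. Thus $J_n$ is nonincreasing in $S$, with Lipschitz constant at most $(3+c)c^2/4<1/16$. Both properties pass to the supremum, which completes the induction. It follows that $\frac12+U_T(1)=V_T$. ∎

*Proof of Theorem 3.* Let $\theta_t$ be the absolute value of the $t$-th iterate on $-x^2/2$ from $x_0=1$. Since the method is outward, $R_t=\theta_t/\theta_{t-1}\ge1$.

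For $0\le s\le T$, run the method on $\varphi_{\theta_s}$ from $x_0=1$. The gap is $\theta_s^2-\frac12$. Through time $s+1$ the iterates agree with those on $-x^2/2$, so
$$|g_t^{(s)}|=\theta_t\quad(t\le s),\qquad|g_{s+1}^{(s)}|=\theta_s\,|R_{s+1}-2|\quad(s<T).\tag{12}$$

We now choose the weights. Put $c_t=(R_t-2)_+$ and let $S_t$ be as in Lemma 3. Define
$$\hat S_t=\max\{S_t,R_{t+1}^{-2}\}\quad(t<T),\qquad\hat S_T=S_T,$$
$$A_t=\hat S_t/\theta_t^2,\qquad A_{T+1}=0,\qquad\alpha_t=A_t-A_{t+1}.$$
These weights are nonnegative, because $\hat S_{t+1}\le1\le R_{t+1}^2\hat S_t$ for $t<T$. Form the direct sum of the wells by Lemma 2.

*All gradients are large.* We have $\|g_0\|^2=\hat S_0=1$. For $t\ge1$, keep only the coordinates $s\ge t-1$. Then (12) gives
$$\|g_t\|^2\ge\hat S_t+\big(\hat S_{t-1}-\hat S_t/R_t^2\big)(R_t-2)^2.$$
If $R_t\le2$, then $\hat S_t=1$ and the second term is nonnegative. If $R_t>2$, the right side equals
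$$\frac{\hat S_t}{k(c_t)}+c_t^2\hat S_{t-1}\ge\frac{N(S_{t-1},c_t)}{k(c_t)}+c_t^2S_{t-1}=1.$$
So $\|g_t\|\ge1$ for every $t\le T$.

*The gap is small.* Summation by parts gives
$$\Delta=\sum_{s=0}^T\alpha_s\big(\theta_s^2-\tfrac12\big)=\frac12+\sum_{t=1}^T\hat S_t(1-R_t^{-2}).$$
For $t<T$ we have $\hat S_t-S_t\le(R_{t+1}^{-2}-\frac23)_+$. Charging this excess to index $t+1$,
$$\Delta\le\frac12+\sum_{t=1}^T\Big[S_t(1-R_t^{-2})+\big(R_t^{-2}-\tfrac23\big)_+\Big].$$
If $R_t\ge2$, the bracket equals $S_t(1-(2+c_t)^{-2})$. If $R_t<2$, then $c_t=0$ and $S_t=1$, and the bracket is
$$\max\{1-R_t^{-2},\tfrac13\}\le\tfrac34=S_t\big(1-(2+c_t)^{-2}\big).$$
Lemma 3 now gives $\Delta\le V_T$, and hence $W_T\ge1/V_T$.

Algorithm 2 has the form (3), so it is outward. The last assertion follows from Theorem 2(a). ∎

### 4.4 Lower Bound for Stationary Methods

A stationary method with coefficients of mixed sign may oscillate on the concave parabola. We handle this by modifying the wells so that the iterates follow a single real exponential mode.

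**Theorem 4.** *Every stationary method satisfies $\liminf_{T\to\infty}TW_T\ge C_*$. Consequently Algorithm 2 with $\beta_t\equiv\beta_*$ has $TW_T\to C_*$ and is asymptotically optimal among stationary methods.*

**Remark.** This covers extrapolation from any number of past gradients with constant real coefficients, combined with any constant momentum in $(-1,1)$.

*Proof.* We describe a one-dimensional instance by the $1$-Lipschitz function $u=-f'$, and start at $x_0=0$. Let
$$\eta_t=\sum_{j\le t}h_j,\qquad\eta=\lim_t\eta_t,\qquad q_t=\sum_{i<t}\eta_i.$$
The numbers $q_t$ are the iterates when $u\equiv1$.

Suppose first that $\eta\le0$. Then $M=\max_{t\le T}q_t=o(T)$. Take $u(x)=1-(x-M)_+$. This gives $|g_t|=1$ for $t\le T$ and $\Delta=M+\frac12$, so $TW_T\to\infty$.

Suppose now that $\eta>0$. By the intermediate value theorem there is $R>1$ with
$$\sum_{j\ge0}h_jR^{-j}=R-1.$$
Since $q_t\to\infty$, we can choose $n$ with $q_n=\max_{t\le n}q_t$ and $\eta_t\ge\eta/2$ for all $t\ge n$. For $\varepsilon>0$, prescribe
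$$u_t=1\quad(t\le n),\qquad u_t=1+\varepsilon R^{t-n}\quad(t>n),\qquad x_{t+1}=x_t+\sum_{j=0}^th_ju_{t-j}.$$
For $t\ge n$, the equation defining $R$ gives
$$x_{t+1}-x_t=\eta_t+\varepsilon(R-1)R^{t-n}-\varepsilon\sum_{j\ge t-n}h_jR^{t-n-j}=u_{t+1}-u_t+r_t,\tag{13}$$
where $|r_t-\eta_t|\le\varepsilon(1+\sum_j|h_j|)$. The sequence $r_t$ is bounded, and we fix $\varepsilon$ small enough that it is nonnegative.

Let $u$ equal $1$ on $(-\infty,x_n]$ and interpolate the points $(x_t,u_t)$, $t\ge n$, linearly. By (13) its slopes lie in $[0,1]$. By the choice of $n$, we have $u(x_t)=u_t$ for all $t\ge0$.

For $s\ge n$, let instance $s$ agree with $u$ on $(-\infty,x_s]$ and continue with slope $-1$. On this instance the method visits $x_0,\dots,x_{s+1}$, and $|g_t^{(s)}|=u_t$ for $t\le s$. As $s\to\infty$, (13) gives
$$|g_{s+1}^{(s)}|=|2u_s-u_{s+1}-r_s|=\big(|R-2|+o(1)\big)u_s$$
and
$$\Delta_s=x_n+\sum_{t=n}^{s-1}\frac{u_t+u_{t+1}}2\,(u_{t+1}-u_t+r_t)+\frac{u_s^2}2=u_s^2+O(u_s).$$

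Fix $m\ge n$. Form the direct sum of the instances $s=n,\dots,T+m$ with weights $u_s^{-2}$, together with one more copy of instance $m$ with weight $C_*$. Its gap is $T+o(T)$. The extra copy ensures $\|g_t\|^2\ge C_*$ for $t\le m$. For $m<t\le T$,
$$\|g_t\|^2\ge B_m:=\inf_{t'>m}\Big\{\sum_{i=0}^m\frac{u_{t'}^2}{u_{t'+i}^2}+\frac{|g_{t'}^{(t'-1)}|^2}{u_{t'-1}^2}\Big\}.$$
Hence $\liminf_TTW_T\ge\min\{C_*,B_m\}$ for every $m\ge n$. Since $u_t/u_{t+i}\ge R^{-i}$ for $t>n$,
$$\liminf_{m\to\infty}B_m\ge\frac{R^2}{R^2-1}+(R-2)^2=C(R-2)\ge C_*.$$
This proves the lower bound, and Theorem 2(c) gives the last assertion. ∎

## 5 Conclusions

On smooth non-convex problems, the gradient extrapolation used by GDE does not improve the asymptotic worst case of gradient descent. A small extrapolation of the iterates does, lowering the constant from $3\sqrt3/4$ to $C_*$. This constant is optimal among stationary methods, and $1/V_T$ is the exact optimum among outward methods at every horizon.

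Our results concern exact gradients and the best of the iterates $x_0,\dots,x_T$. The lower bounds do not cover methods that adapt their coefficients to the observed data. We also leave open whether a fixed-step method that is neither stationary nor outward can beat $1/V_T$.
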